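# Light or Fast, but Not Both: Variance Reduction Needs Linear Optimizer State

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction lowers the sample complexity of nonconvex stochastic optimization from $\epsilon^{-4}$ to $\epsilon^{-3}$, but it stores a gradient estimate as large as the model. Recent optimizers such as LiMuon compress this estimate and keep the fast rate under a low-rank condition. We prove that, without a structural condition, no compression scheme can do so. Consider any optimizer that acts on $d$ weights through stochastic gradients and carries $S$ bits from one sample to the next. In high dimension, bringing its average squared gradient norm down to $\epsilon^2$ takes
$$\Omega\big(\min\{\epsilon^{-4},\ (d/S)\,\epsilon^{-3}\}\big)$$
samples under mean-squared smoothness. The optimizer may use unlimited computation, full-rank updates and many adaptive evaluations of each sample. Hence the $\epsilon^{-3}$ rate requires $\Omega(d)$ bits, and we show that $\tilde O(d)$ bits suffice. Below $\epsilon d$ bits, stateless SGD is optimal.

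## 1. Introduction

Two main costs of training a large model are the number of samples and the size of the optimizer state. SGD keeps no state and needs $O(\epsilon^{-4})$ samples (Ghadimi & Lan, 2013). SPIDER (Fang et al., 2018) and STORM (Cutkosky & Orabona, 2019) reach the optimal order $\epsilon^{-3}$ (Arjevani et al., 2023), but they maintain a full gradient estimate. For an $m\times n$ weight matrix, GaLore (Zhao et al., 2024) and DRAM (Bai et al., 2026) keep only $O((m+n)\hat r)$ numbers, where $\hat r\ll\min(m,n)$. DRAM does so with an $\epsilon^{-4}$ guarantee.

LiMuon (Huang et al., 2026) seeks both savings by truncating the STORM estimate to rank $\hat r$. Its $\epsilon^{-3}$ guarantee over $T$ steps requires the relative truncation error to be $O(T^{-2/3})$, so the momentum must be almost exactly of low rank. It also evaluates each sample at the previous iterate, which is a second full matrix. This leaves open whether any optimizer can be both light and fast on general problems.

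**Table 1.** Samples and state for $d=mn$ weights. The upper bounds for DRAM and LiMuon are for first moments and hide factors depending on the matrix size.

| Algorithm | Reference | Samples | State |
|---|---|---|---|
| SGD | Ghadimi & Lan (2013) | $O(\epsilon^{-4})$ | none |
| DRAM | Bai et al. (2026) | $O(\epsilon^{-4})$ | $O((m+n)\hat r)$ numbers |
| STORM | Cutkosky & Orabona (2019) | $\tilde O(\epsilon^{-3})$ | $O(d)$ numbers |
| LiMuon, low-rank condition | Huang et al. (2026) | $O(\epsilon^{-3})$ | $O((m+n)\hat r)$ numbers and previous iterate |
| Any | Arjevani et al. (2023) | $\Omega(\epsilon^{-3})$ | unlimited |
| **Any (Algorithm 1)** | Theorem 4.5 | $\Omega(\min\{\epsilon^{-4},(d/S)\epsilon^{-3}\})$ | $S$ bits |
| Rounded STORM | Theorem 4.9 | $O(\epsilon^{-3})$ | $\tilde O(d)$ bits |

Existing lower bounds do not settle this question. The bound of Arjevani et al. (2023) ignores memory, and Drori & Shamir (2020) treat SGD-type update rules. Memory–query tradeoffs for convex optimization (Marsden et al., 2022; Menart et al., 2026) concern total memory between $d$ and $d^2$, a range that already accommodates STORM. Kim (2026) limits the bits in each gradient. Wu et al. (2026) study mean estimation when the answer must fit in the state. In our setting, gradients are uncompressed, the answer accumulates in the weights for free, and the state is smaller than one iterate.

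Our main contributions are the following.

1) We prove a memory–sample tradeoff for variance reduction. Shrinking the state to $d/\rho$ bits multiplies the sample complexity by $\Omega(\rho)$, until it reaches that of SGD.

2) Both ends of the tradeoff are sharp. The fast rate needs $\tilde\Theta(d)$ bits, and the complexity with $O(\epsilon d)$ bits is $\Theta(\epsilon^{-4})$.

3) Linear state remains necessary even if the optimizer has unlimited memory between checkpoints that are $o(\epsilon^{-2})$ samples apart.

## Notation

$\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_{op}$ is the spectral norm. We identify $\mathbb R^{m\times n}$ with $\mathbb R^d$. $P_V$ and $P_V^\perp$ are the projections onto a subspace $V$ and its orthogonal complement. The letters $c,C$ denote positive universal constants that may change between occurrences. We read $1/0$ as $\infty$.

## 2. Preliminaries

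We study the problem
$$\min_{W\in\mathbb R^{m\times n}}F(W)=\mathbb E_{\xi\sim\mathcal D}[f(W;\xi)].\tag{1}$$
STORM tracks $\nabla F(W_t)$ by evaluating each fresh sample twice:
$$M_{t+1}=\nabla f(W_{t+1};\xi_t)+(1-\beta_t)\big(M_t-\nabla f(W_t;\xi_t)\big).\tag{2}$$
LiMuon replaces $M_t$ on the right by a low-rank approximation. One could also sketch it, quantize it, or use a different recursion. The model below imposes no form on the state.

## 3. Light Optimizers

**Algorithm 1: A general $(S,b,K)$-optimizer**

1. **Input:** a horizon $T$ and a weight-decay schedule $\lambda_t\in[0,1]$.
2. **Initialize:** $W_0=0$ and a state $\omega_0$.
3. **For** $t=0,\dots,T-1$:
   - A fresh sample $\xi_t\sim\mathcal D$ is drawn.
   - Choose $K$ offsets $V$ adaptively. For each, observe $f(W_t+V;\xi_t)$ and $\nabla f(W_t+V;\xi_t)$.
   - Choose an update $U_t$ and a state $\omega_{t+1}$. Set $W_{t+1}=\lambda_tW_t+U_t$.
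4. **Constraint:** $\omega_t\in\{0,1\}^S$ whenever $b$ divides $t$. Other states are unrestricted.

Each choice is an arbitrary measurable function of $t$, $\omega_t$, the observations of the current step, fresh coins, and a free random seed shared by all steps. The basic case is $b=1$.

The optimizer sees the weights only through losses and gradients, as do SGD, AdamW, Muon and GaLore. Some restriction of this kind is needed, because directly readable real weights could hide any state in their low-order digits. A stored iterate or displacement counts as state.

Algorithm 2 is an $(S,1,2)$-optimizer that we use for the upper bound. It combines STORM with stochastic rounding, as in Alistarh et al. (2017).

**Algorithm 2: Rounded STORM**

1. **Input:** $B=\lceil16\sigma^2/\epsilon^2\rceil$, $\eta=1/(4L\sqrt B)$, $\beta_t=1/\min(t+1,B)$ and $\varrho_t=2^t(\epsilon+\sqrt{2L\Delta})$, with $L,\sigma,\Delta$ as in Section 4.
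2. **Initialize:** $W_0=M_0=0$.
3. **For** $t=0,\dots,T-1$:
   - Set $W_{t+1}=W_t-\eta M_t$.
   - Let $X$ be the projection of the right side of (2) onto the centered ball of radius $\varrho_{t+1}$.
   - Let $h$ be the least of $\epsilon,2\epsilon,4\epsilon,\dots$ with $h\ge\|X\|$.
   - Round each entry of $X$ without bias to an adjacent multiple of $h/\sqrt{32Bd}$. Store the result as $M_{t+1}$.

## 4. Complexity Analysis

All proofs are in the Appendix. We use the standard mean-square guarantee for a uniformly random iterate.

**Definition 4.1.** An optimizer is *$\epsilon$-stationary* on a problem if $\frac1T\sum_{t<T}\mathbb E\|\nabla F(W_t)\|^2\le\epsilon^2$.

The nuclear norm dominates the Frobenius norm, so our lower bounds also hold for the nuclear-norm version.

**Assumption 4.2 (Mean-Squared Smoothness).** $\mathbb E\|\nabla f(W;\xi)-\nabla f(W';\xi)\|^2\le L^2\|W-W'\|^2$ for all $W,W'$.

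**Assumption 4.3 (Bounded Variance).** $\mathbb E\nabla f(W;\xi)=\nabla F(W)$ and $\mathbb E\|\nabla f(W;\xi)-\nabla F(W)\|^2\le\sigma^2$ for all $W$.

**Assumption 4.4.** $F(0)-\inf F\le\Delta$.

The lower bounds hold in the regime
$$\epsilon\le c\min\{\sigma,\Delta L/\sigma\},\qquad d\ge C\,(K\Delta L\sigma^2/\epsilon^4)^3,\qquad S\le cd.\tag{3}$$

### 4.1 Lower Bound with Compression after Every Sample

**Theorem 4.5.** Under (3), every $(S,1,K)$-optimizer that is $\epsilon$-stationary on all problems satisfying Assumptions 4.2–4.4 has
$$T\ge c\,\min\Big\{\frac{\Delta L\sigma^2}{\epsilon^4},\ \frac dS\cdot\frac{\Delta L\sigma}{\epsilon^3}\Big\}.$$

**Remark 4.6.** For $S\le d\epsilon/\sigma$, SGD matches this bound with no state. A state of $O((m+n)\hat r)$ words of $\mathsf w$ bits loses a factor of order $\min(m,n)/(\mathsf w\hat r)$ against STORM, capped at $\sigma/\epsilon$. At fixed rank and precision, the best dimension-free complexity is therefore $\Theta(\Delta L\sigma^2\epsilon^{-4})$.

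The proof forces the optimizer to move the weights repeatedly by vectors of the form $RQu$. Here $u$ is a hidden direction, $Q$ and $R$ are hidden matrices, and each sample gives direct access to at most one of the three. Carrying $u$ to $Q$ through the state retains a fraction $S/d$ of the signal. Carrying the result to $R$ retains another such fraction. Passing the signal through the weights instead is paid for in squared gradient norm.

### 4.2 Lower Bound with Occasional Compression

**Theorem 4.7.** Assume (3) and $b\le c\sigma^2/\epsilon^2$. Let $t_*$ be the first $t$ with $\|\nabla F(W_t)\|\le2\epsilon$. For every $(S,b,K)$-optimizer there is a problem satisfying Assumptions 4.2–4.4 on which $\Pr[t_*<T]\ge1/2$ implies
$$T+\frac1{\epsilon^2}\,\mathbb E\!\!\sum_{t<\min(t_*,T)}\!\!\|\nabla F(W_t)\|^2\ \ge\ c\min\Big\{\frac dS,\ \frac\sigma\epsilon,\ \Big(\frac{\sigma^2}{(b-1)\epsilon^2}\Big)^{1/4}\Big\}\frac{\Delta L\sigma}{\epsilon^3}.\tag{4}$$
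If the optimizer is $\epsilon$-stationary on this problem, then $T$ is at least half the right side.

**Remark 4.8.** The fast rate thus requires $S=\Omega(d)$ or $b=\Omega(\sigma^2/\epsilon^2)$. The latter is the number of samples in an epoch of SPIDER, which carries no state between epochs. Inequality (4) also applies to any rule for selecting an iterate: reaching a stationary point sooner requires large gradients along the way.

### 4.3 Upper Bound with Nearly Linear State

**Theorem 4.9.** Under Assumptions 4.2–4.4 and $\epsilon\le\sigma$, Algorithm 2 is $\epsilon$-stationary with
$$T=O\Big(\frac{\Delta L\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\log\frac{2\sigma}\epsilon\Big),\qquad S=O\Big(d\log\frac{2\sigma}\epsilon+\log T\Big).$$

**Remark 4.10.** The proof is the usual STORM analysis with rounding included. It shows that the memory requirement in Theorem 4.5 is tight up to a logarithm.

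## 5. Conclusion

We showed that the $\epsilon^{-3}$ guarantee of variance reduction requires optimizer state proportional to the model size. A light optimizer with this guarantee must rely on problem structure or use the weights as storage.

Some questions remain open. We have no matching upper bound for $d\epsilon/\sigma\ll S\ll d$, and the bound for $b\ge2$ may not be sharp. Our results concern mean-square guarantees in high dimension. For first-moment or last-iterate guarantees they give the tradeoff (4), but no bound on $T$ alone.

## Appendix A. Proofs of the Lower Bounds

### A.1 Useful Lemmas

We use standard concentration on the sphere and in Gaussian space (Ledoux, 2001), together with the following facts.

- **(F1)** If $u$ is a uniform unit vector in $\mathbb R^k$ and $v\ne0$, then $\Pr[\langle u,v\rangle\ge\|v\|/2]\le e^{-k/8}$.
- **(F2)** The $t$-neighborhood of a set of standard Gaussian measure at least $1/2$ has measure at least $1-e^{-t^2/2}$.
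- **(F3)** (Nelson, 1973.) If $g,\xi$ are independent standard Gaussian vectors and $Y=\alpha g+\xi$, then $\|\mathbb E[\varphi(Y)\mid g]\|_{L^3}\le\|\varphi(Y)\|_{L^{1+2\alpha^2}}$.
- **(F4)** Suppose a standard Gaussian matrix $X$ is queried adaptively, with right queries spanning $V$ and left queries spanning $U$. Given the answers, its block on $U^\perp\times V^\perp$ is standard Gaussian. Likewise, suppose adaptive queries to a Haar orthogonal matrix $R$ and to $R^\top$ reveal $R$ on $V$. Then $R$ is conditionally a uniform isometry from $V^\perp$ to $(RV)^\perp$. Both follow from rotation invariance by induction on the queries.

**Lemma A.1.** Let $P,P_0$ be laws of a finite sequence $(X_l)$, with conditional laws $P_l,P_{0,l}$ given $X_{<l}$. Suppose $\int(dP_l/dP_{0,l})^2dP_{0,l}\le e^{a_l}$, where $a_l$ is determined by $X_{<l}$. Then for every event $E$ and number $a$,
$$P\Big(E\cap\Big\{\sum_la_l\le a\Big\}\Big)^2\le e^aP_0(E).$$

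*Proof.* By successive conditioning, $(dP/dP_0)^2e^{-\sum a_l}$ has $P_0$-mean at most 1. Apply Cauchy–Schwarz. ∎

The next lemma says that $S$ bits about noisy products with $Q$ carry only about $S^2/p$ bits about $Qu$. It is related to the strong data processing inequalities of Braverman et al. (2016) and Hadar et al. (2019). We need a second-moment form whose failure probability survives a union bound over all memory states.

**Lemma A.2.** Let $1\le k\le S\le p/4$. Let $Q,Z\in\mathbb R^{p\times p}$ have independent $N(0,1/p)$ entries, let $u$ be an independent uniform unit vector, and put $Q^\perp=Q(I-uu^\top)$. A randomized procedure makes $k$ adaptive products with $Q+Z$ or its transpose and outputs $\omega\in\{0,1\}^S$. Let $P_Q$ be its output law given $Q$.

There is a probability vector $\pi$, depending on $(Q,u)$ only through $(Q^\perp,u)$, such that with probability at least $1-3e^{-2S}$ over $(Q,u)$,
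$$\sum_\omega\frac{P_Q(\omega)^2}{\pi(\omega)}\le\exp\big(C(S^2/p+k\log p)\big).$$

*Proof.* **Step 1: the queries nearly miss $u$.** The span of the right queries is independent of $u$ and has dimension at most $S$. Take $\alpha^2=CS/p$. By concentration on the sphere, the projection of $u$ onto this span has norm above $\alpha$ with probability at most $e^{-3S}$. Call such a run *bad*. By Markov's inequality, outside a set of $(Q,u)$ of probability $e^{-2S}$, the conditional probability of a bad run is at most $e^{-S}$.

The vector $g=\sqrt p\,Qu$ is standard Gaussian and independent of $(Q^\perp,u)$. It satisfies $\|g\|\le2\sqrt p$ except with probability $e^{-p/2}\le e^{-2S}$.

**Step 2: reduction to one Gaussian observation.** Fix $(Q^\perp,u)$. The procedure in effect queries $gu^\top+\sqrt pZ$. We may take the queries on each side to be orthonormal. Let $V,U$ be the spans of the earlier right and left queries. By (F4), given $g$, the new part of an answer is

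- $P_U^\perp(\langle u,v\rangle g+\xi)$ for a right query $v$;
- $P_V^\perp(\langle g,v\rangle u+\xi)$ for a left query $v$,

where $\xi$ is a fresh standard Gaussian vector.

Modify the experiment in two ways. Abort before answering a query that makes the run bad. In each left answer, replace $\langle g,v\rangle$ by a fresh $N(0,p)$ variable. Let $\bar P_g(\omega)$ be the probability that the modified experiment outputs $\omega$.

For $|x|\le2\sqrt p$ and $0\le s\le1$, the density of $N(xs,1)$ is at most $D=e^2\sqrt{1+p}$ times that of $N(0,1+ps^2)$. Hence, when $\|g\|\le2\sqrt p$,
$$P_Q(\omega)\le D^k\bar P_g(\omega)+\Pr[\text{bad run with output }\omega\mid Q,u].\tag{5}$$

The modified experiment sees $g$ only through observations $c_jg+\xi_j$, with adaptively chosen $c_j$ satisfying $\sum c_j^2\le\alpha^2$. All of these can be generated from a single $Y=\alpha g+\xi$. To see this, choose $\chi\in[0,\pi]$ with $\cos\chi=c_1/\alpha$ and draw a fresh standard Gaussian $\xi'$. Given $g$, the vectors $Y\cos\chi+\xi'\sin\chi$ and $Y\sin\chi-\xi'\cos\chi$ are independent observations of strengths $c_1$ and $(\alpha^2-c_1^2)^{1/2}$. Use the first and repeat with the second. Therefore
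$$\bar P_g(\omega)=\mathbb E[\varphi_\omega(Y)\mid g]$$
for some functions $\varphi_\omega\ge0$ with $\sum_\omega\varphi_\omega\le1$.

**Step 3: half of all $g$.** Choose a probability vector $\pi$ with $\pi(\omega)\ge\frac12(\mathbb E\varphi_\omega(Y)+2^{-S})$. By (F3),
$$\mathbb E_g\bar P_g(\omega)^3\le(2\pi(\omega))^{3/(1+2\alpha^2)}\le8\pi(\omega)^{3-6\alpha^2}.$$
By Markov's inequality, the set $\mathcal A$ of those $g'$ with $\sum_\omega\bar P_{g'}^3/\pi^2\le16\cdot2^{6\alpha^2(S+1)}$ has measure at least $1/2$.

**Step 4: almost all $g$.** By (F2), except with probability $e^{-2S}$, some $g'\in\mathcal A$ satisfies $\|g-g'\|\le2\sqrt S$. Data processing from $Y$ gives
$$\sum_\omega\bar P_g^4/\bar P_{g'}^3\le e^{6\alpha^2\|g-g'\|^2}\le e^{24\alpha^2S}.$$
By Cauchy–Schwarz,
$$\sum_\omega\frac{\bar P_g^2}\pi\le\Big(\sum_\omega\frac{\bar P_{g'}^3}{\pi^2}\Big)^{1/2}\Big(\sum_\omega\frac{\bar P_g^4}{\bar P_{g'}^3}\Big)^{1/2}\le4e^{C\alpha^2S}.$$
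With (5), this yields $\sum_\omega P_Q^2/\pi\le8D^{2k}e^{C\alpha^2S}+2^{S+2}e^{-2S}$, which proves the lemma. ∎

### A.2 The Hard Problem

We borrow the idea of a chain of hidden directions from Carmon et al. (2020), and that of rarely informative samples from Arjevani et al. (2023).

**Parameters.** Let $N\ge2$, $\rho\ge\rho_0$, $\theta\in(0,1]$ and $T_0=N\rho^2/\theta$. Until the final rescaling, assume
$$T\le T_0,\qquad p\ge(KT_0)^3,\qquad S=\lfloor p/\rho\rfloor,\qquad(b-1)\theta\rho^2\le1.\tag{6}$$
Put $q=\lceil8\log p\rceil$ and $\delta=1/32$. The universal constants $c_1$, $\nu$ and $\rho_0\ge100$ are fixed in Lemma A.6. After them, $\gamma\le1$, $\mu=\gamma/24$ and $c_0\le1$ are fixed in Lemma A.4. We take $p$ above a universal constant. The notation $o(\cdot)$ refers to $p\to\infty$, uniformly under (6).

**Variables and hidden data.** Write $x=(\tau,y)$, with $\tau=(\tau^{(1)},\dots,\tau^{(N)})\in(\mathbb R^q)^N$ and $y=(y^{(1)},y^{(2)},y^{(3)})\in(\mathbb R^p)^3$. An instance consists of the following independent objects:

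- uniform unit vectors $\kappa_1,\dots,\kappa_N\in\mathbb R^q$ and $u_0,\dots,u_N\in\mathbb R^p$;
- a $p\times p$ matrix $Q$ with independent $N(0,1/p)$ entries;
- a Haar orthogonal $p\times p$ matrix $R$.

It is *regular* if $\|Q\|_{op}\le3$ and $\langle u_i,u_j\rangle\le1/2$ for $i\ne j$. This has probability $1-o(1)$. Define
$$z_i=(u_i,Qu_i,RQu_i),\qquad s_i(\tau)=\langle\kappa_i,\tau^{(i)}\rangle-\tfrac12\sqrt{1+\|\tau^{(i)}\|^2}.$$
Each $s_i$ is concave, has bounded Hessian, and satisfies $\frac12\le\|\nabla s_i\|\le\frac32$.

**Auxiliary functions.** Fix smooth monotone functions, each with compactly supported derivative, such that:

- $\phi(s)=s$ for $|s|\le100$, and $0\le\phi'\le1$;
- $\vartheta(s)=0$ for $s\le1$, and $\vartheta(s)=\pi/2$ for $s\ge2$;
- $\Phi(s)=0$ for $s\le0$, and $\Phi'\ge1+2\|\vartheta'\|_\infty\|\phi\|_\infty$ on $[1,2]$;
- $\psi(s)=1$ for $s\le2\delta^2$, and $\psi(s)=0$ for $s\ge3\delta^2$.

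With $\vartheta_i=\vartheta(s_i(\tau))$ and $\vartheta_0=\pi/2$, define a unit vector $e(\tau)\in\mathbb R^{N+1}$ by $e_i=\sin\vartheta_i\prod_{j>i}\cos\vartheta_j$. Let $\mathrm{hub}(v)$ equal $\frac12\|v\|^2$ for $\|v\|\le30\rho$, and $30\rho\|v\|-450\rho^2$ otherwise.

**Samples.** A sample contains independent Gaussian variables:

- $\zeta^\tau\sim N(0,I_{Nq}/p)$ and $\zeta^y\sim N(0,\rho^2I_{3p}/p)$;
- $\zeta_0,\dots,\zeta_{N-1}\sim N(0,\nu^2I_{3p}/p)$;
- a fresh matrix $Z$ with $N(0,1/p)$ entries.

It also has an independent type $J$. Each of the *active* types $\mathrm u,\mathrm Q,\mathrm R,\mathrm G$ has probability $\theta/4$. Otherwise $J=0$ and $f_0=0$. With $\tilde\tau=\tau+\zeta^\tau$ and $\tilde y=y+\zeta^y$, set
$$f(x;\xi)=\frac\mu2\|\tilde\tau\|^2-\sum_{i=1}^N\Phi(s_i(\tilde\tau))+\frac4\theta f_J,\tag{7}$$
where
$$\begin{aligned}
f_{\mathrm u}&=-\sum_{i=0}^Ne_i(\tilde\tau)^2\,\phi(\langle u_i,\tilde y^{(1)}\rangle),\\
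f_{\mathrm Q}&=\mathrm{hub}\big(\tilde y^{(2)}-(Q+Z)\tilde y^{(1)}\big),\qquad f_{\mathrm R}=\mathrm{hub}\big(\tilde y^{(3)}-R\tilde y^{(2)}\big),\\
f_{\mathrm G}&=-\gamma\sum_{i=0}^{N-1}\phi(s_{i+1}(\tilde\tau))\,\psi_i,\qquad\psi_i=\psi\big(\|y-z_i+\zeta_i\|^2-3\nu^2\big).
\end{aligned}$$

The $i$th term of $f_{\mathrm G}$ is *gate $i$*. A query to a sample of type G *hits* this gate if $\psi_i>0$. Otherwise the gate contributes neither value nor gradient. A point is *near* $z_i$ if $\|y-z_i\|\le2\delta$.

For fixed $y$, except with probability $e^{-cp}$, we have $|\langle y-z_i,\zeta_i\rangle|\le\delta\|y-z_i\|/8$ and $|\|\zeta_i\|^2-3\nu^2|\le\delta^2/2$. In that case
$$\|y-z_i\|\le\delta\ \Rightarrow\ \psi_i=1,\qquad\|y-z_i\|>2\delta\ \Rightarrow\ \psi_i=0.\tag{8}$$

**Lemma A.3.** A regular instance satisfies Assumptions 4.2–4.4 with $L=C_1/\sqrt\theta$, $\sigma=C_1\rho/\sqrt\theta$ and $\Delta=C_1N$, for a universal $C_1$.

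*Proof.* We first bound the derivatives of $e$. It is built by the recursion $e^{[0]}=1$, $e^{[j]}=(\cos\vartheta_j\,e^{[j-1]},\sin\vartheta_j)$. Along a line in the angles with velocity $a$,
$$\|\dot e^{[j]}\|^2=a_j^2+\cos^2\vartheta_j\|\dot e^{[j-1]}\|^2\le\|a\|^2,$$
$$\|\ddot e^{[j]}\|\le a_j^2+2|a_j|\|a\|\sin\vartheta_j+\cos\vartheta_j\|\ddot e^{[j-1]}\|.$$
Unrolling gives $\|\ddot e\|\le\|a\|^2+2\|a\|\sum_je_j|a_j|\le3\|a\|^2$. So $\tau\mapsto(e_i^2)_i$ has first and second derivatives bounded by $C$ in $\ell_1$. Hence $f_{\mathrm u}$ has value, gradient and Hessian bounded by $C$.

The gradient of $f_{\mathrm Q}$ has norm at most $30\rho(1+\|Q+Z\|_{op})$ and Lipschitz constant at most $(1+\|Q+Z\|_{op})^2$. The same holds for $f_{\mathrm R}$ with $R$ in place of $Q+Z$. These operator norms have bounded fourth moments.

Each gate and its first two derivatives are bounded by $C\gamma$. The $z_i$ are at least 1 apart, so at any fixed point, (8) shows that all gates but one vanish except with probability $Ne^{-cp}$. Thus the value, gradient and Hessian of $f_{\mathrm G}$ are bounded by $C\gamma$ in $L^2$ at every point. Integrating the Hessian along segments gives mean-squared smoothness.

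The first two terms of (7) are block-separable and $C$-smooth, so their gradient has variance at most $CNq/p$. Choosing the type multiplies the other second moments by $4/\theta$. This gives the stated $L$ and $\sigma$. Unbiasedness follows by differentiating under the expectation.

Finally, $H(y)=\mathbb E[f_{\mathrm Q}+f_{\mathrm R}]$ is convex and even, so it is minimized at 0, as is $\mathbb E\|\tilde\tau\|^2$. The remaining terms of $F$ are bounded by $CN$. ∎

**Lemma A.4.** For a regular instance,
$$\min\{\|y\|,\rho\}\le C(1+\|\nabla F(x)\|),\qquad\|\tau\|\le C(\sqrt N+\|\nabla F(x)\|).$$
Moreover, $\|\nabla F(x)\|\le c_0$ implies $s_N(\tau)>2$.

*Proof.* Let $\bar F$ be the expectation of (7) with $\zeta^\tau$ set to zero. It is $C$-smooth by the previous proof, so $\|\nabla F-\nabla\bar F\|\le C\sqrt{Nq/p}=o(1)$.

Define the symmetric matrix $A$ by
$$y^\top Ay=\|y^{(1)}\|^2+\|y^{(2)}-Qy^{(1)}\|^2+\|y^{(3)}-Ry^{(2)}\|^2.$$
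Expressing $y$ through these three residuals gives $A\succeq I/22$. Also $Az_i=(u_i,0,0)$.

For $\|y\|\le\rho$, both Huber terms are in their quadratic range except with probability $e^{-cp}$. Since $\mathbb EZ^\top Z=I$, we get $\nabla H(y)=Ay+o(1)$ there. By convexity along rays, $\|\nabla H(y)\|\ge\min\{\|y\|,\rho\}/22-o(1)$ everywhere. The $y$-gradients of $\mathbb Ef_{\mathrm u}$ and $\mathbb Ef_{\mathrm G}$ have norms at most 1 and $C\gamma$. So for small $\gamma$,
$$\|\nabla_y\bar F\|\ge\min\{\|y\|,\rho\}/22-2.\tag{9}$$
Together with $\|\nabla_\tau\bar F-\mu\tau\|\le C\sqrt N$, this proves the two inequalities.

Now suppose $\|\nabla F(x)\|\le c_0<\mu/6$, so that $\|\nabla\bar F(x)\|\le2c_0$. We have $\nabla_{\tau^{(i)}}\bar F=\mu\tau^{(i)}-a_i\nabla s_i$, where
$$a_i=\Phi'(s_i)-\partial_{s_i}\mathbb Ef_{\mathrm u}+\gamma\phi'(s_i)\,\mathbb E\psi_{i-1}.$$
The middle term vanishes for $s_i\notin[1,2]$ and has size at most $2\|\vartheta'\|_\infty\|\phi\|_\infty$. So the first two terms have a nonnegative sum, which is at least 1 on $[1,2]$.

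Concavity gives $\langle\tau^{(i)},\nabla s_i\rangle\le s_i+\frac12$. Taking the inner product of $\nabla_{\tau^{(i)}}\bar F$ with $-\nabla s_i$, we obtain
$$\mu/2>3c_0\ge a_i/4-\mu(s_i+\tfrac12).$$
Since $\mu=\gamma/24$, every $i$ satisfies
$$s_i>-1,\qquad\text{and}\qquad a_i\ge\gamma/2\ \Rightarrow\ s_i>2.\tag{10}$$

In particular, no $s_i$ lies in $[1,2]$. Thus $e(\tau)$ is the $i$th coordinate vector, where $i$ is the last index with $s_i>2$, or 0 if there is none. By (9), $\|y\|\le50$, which lies inside the linear range of $\phi$. Therefore
$$\|A(y-z_i)\|\le2c_0+C\gamma+o(1).$$
Fix $\gamma$ and $c_0$ so small that this forces $\|y-z_i\|\le\delta$. If $i<N$, then $-1<s_{i+1}\le2$, and (8) gives $a_{i+1}\ge\gamma/2$. This contradicts (10), so $i=N$. ∎

### A.3 The Gates Are Visited in Order

Fix an optimizer and its seed, and run it on a random instance. Write $x_t=(\tau_t,y_t)$ for the iterates. Let $t_i$ be the first step in which gate $i$ is hit, or $\infty$ if there is none.

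**Lemma A.5.** With probability $1-o(1)$:

(a) in every step, the first query that hits gate $i$, if any, is near $z_i$;

(b) $s_N(\tau_t)>2$ implies $t_{N-1}<t$;

(c) for $1\le i<N$, $t_i<\infty$ implies $t_{i-1}<t_i$.

*Proof.* (a) Run the step with gate $i$ deleted. Its queries are independent of that step's $\zeta_i$, and they agree with the true queries up to and including the first hit of gate $i$. Apply (8) and a union bound.

(b) Fix $1\le i\le N$. Consider the run in which gate $i-1$ is deleted and $s_i$ is replaced by 0 in (7). It is independent of $\kappa_i$. By (F1), except with probability $(K+1)(T+1)/p$, the true $s_i$ is negative at all its iterates and at all its perturbed query points $\tilde\tau$. In that case it agrees with the true run until gate $i-1$ is first hit. So in the true run, $s_i<0$ at all iterates up to time $t_{i-1}$ and at all perturbed queries in earlier steps. A union bound over $i$ costs $o(1)$, and $i=N$ gives (b).

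(c) Consider the run in which gate $i$ and the $i$th term of $f_{\mathrm u}$ are deleted. It is independent of $u_i$. By (F1), none of its queries is near $z_i$, except with probability $KTe^{-p/8}$.

In the true run, the deleted term of $f_{\mathrm u}$ vanishes around every query before step $t_{i-1}$, by the proof of (b). It is absent in step $t_{i-1}$, which has type G. So a first hit of gate $i$ in a step $t\le t_{i-1}$ would also be a query of the modified run. By (a), that query would be near $z_i$, a contradiction. ∎

### A.4 Moving between Gates Is Costly

Divide time into *blocks* of $b$ steps, each starting from an $S$-bit state. An active step is *crowded* if its block contains another active step. Define
$$\mathrm{cost}_l=\mathbf 1[l\text{ active}]\,\frac{1+\min\{\|y_l\|,\rho\}^2}{\rho^2}+\mathbf 1[l\text{ crowded}]+\frac{\|\tau_l\|^2}p.$$

Index queries by their step and their position in it. A *switch* is a tuple $(t,k,j,t',k',j')$ with the following properties:

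- $j\ne j'$, and the steps $t,t'$ have type G;
- query $(t,k)$ is near $z_j$, and the later query $(t',k')$ is near $z_{j'}$;
- from the start of step $t$ until just before query $(t',k')$, the only hits are hits of gate $j$ by queries $k,k+1,\dots$ of step $t$.

Its *window* consists of the steps from $t^-$ to $t'$, where $t^-$ is the start of the block containing $t$.

**Lemma A.6.** For suitable universal $c_1\in(0,1)$, $\nu$ and $\rho_0$, with probability $1-o(1)$, the window of every switch has total cost greater than $c_1$.

*Proof.* Call a switch *cheap* if its window costs at most $c_1$. Fix the $\kappa_i$, the types of all steps, and one of the at most $p^2$ tuples. We may assume that the window has at most $c_1\rho^2$ active steps, none of them crowded. Otherwise the tuple cannot be a cheap switch. Call a block a Q-block or an R-block according to the type of its active step.

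Let $v,v'$ be the offsets of the two queries, and put $\Lambda=\prod_{t\le l<t'}\lambda_l$. The vector $(x_{t'}+v')-\Lambda(x_t+v)$ is a fixed linear combination of $v$, $v'$ and the updates in the window. Let $\hat z$ be its $y^{(3)}$ block. Put
$$a=\|u_{j'}-\Lambda u_j\|,\qquad u=(u_{j'}-\Lambda u_j)/a,\qquad w=Qu.$$
Then $u$ is uniform and independent of $Q$. A switch implies the event
$$E=\{\|\hat z-aRw\|\le4\delta\}.$$

**Step 1: removing the weights.** Condition on the instance and on the history before step $t^-$. Let $P$ be the law of the run from $t^-$ until $v'$ is chosen, with all gates deleted except gate $j$ in queries $k,k+1,\dots$ of step $t$. If the tuple is a switch, this run coincides with the true one.

Under $P$, the weights affect the answers only through the three kinds of Gaussian vectors below. Define $P_0$ by replacing each with an independent centered Gaussian vector. The last column gives valid exponents for Lemma A.1.

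| Vector under $P$ | Law under $P_0$ | Exponent |
|---|---|---|
| $\tau_l+\zeta^\tau$, in every step | $N(0,I)$ | $\lVert\tau_l\rVert^2+Nq\log p$ |
| $y_l+\zeta^y$, in active steps | $N(0,\rho^2I/p)$ | $p\lVert y_l\rVert^2/\rho^2$ |
| $y_t+v^y-z_j+\zeta_j$, once | $N(0,\nu^2I/p)$ | $p\lVert y_t+v^y-z_j\rVert^2/\nu^2$ |

Here $v^y$ is the $y$-part of $v$. The first exponent bounds the logarithm of the largest density ratio, and the other two are exact. Later queries of step $t$ are answered by adding the difference of offsets to the third vector.

By (6), $TNq\log p=o(p)$. On a cheap switch, every active step has $\|y_l\|<\rho$, and the exponents sum to at most $\eta p$, where $\eta=c_1+4\delta^2/\nu^2+o(1)$. Lemma A.1 gives
$$\Pr[\text{cheap switch}\mid\text{instance, history}]\le\big(e^{\eta p}P_0^\omega(E)\big)^{1/2}.\tag{11}$$
The notation records that $P_0(E)$ depends on the history only through $\omega=\omega_{t^-}$. Under $P_0$, only Q-blocks use $Q$, and only R-blocks use $R$.

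**Step 2: the vector $w$ does not reach $R$.** Under $P_0$, a Q-block with a given initial state is a procedure as in Lemma A.2, with $2K$ products. It does not involve the $u_i$. Let $\mathcal G$ be the event that $a\ge1/2$ and that the conclusion of Lemma A.2 holds for every Q-block and every initial state. Then
$$\Pr[\mathcal G^c]\le e^{-p/8}+3T2^Se^{-2S}=o(p^{-2}).$$

Fix $\omega$, the $u_i$, $Q^\perp$ and $R$. The vector $w$ is still $N(0,I/p)$. Let $\mathcal H$ consist of the states at block boundaries and the complete records of the R-blocks. Its law under $P_0^\omega$ depends on $w$ only through the transition laws of the Q-blocks.

Replace each of these transition laws by its vector $\pi$ from Lemma A.2. This gives a law $\Pi$ for $\mathcal H$ that does not depend on $w$. On $\mathcal G$, the exponents in Lemma A.1 for this replacement sum to at most
$$c_1\rho^2\cdot C(S^2/p+K\log p)\le(Cc_1+o(1))p.$$

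Let $V$ be the span of the vectors multiplied by $R$ and of the answers of products with $R^\top$. It is determined by $\mathcal H$ and has dimension at most $2KT=o(p)$. Let $E'=\{\|P_V^\perp w\|<1/2\}$. Under $\Pi$, the space $V$ is independent of $w$, so $\mathbb E_w\Pi(E')\le e^{-c_2p}$ for a universal $c_2$. For small $c_1$, Lemma A.1 and Jensen's inequality give
$$\mathbb E_w\big[\mathbf 1_{\mathcal G}P_0^\omega(E')\big]\le e^{(Cc_1-c_2+o(1))p/2}\le e^{-c_2p/4}.\tag{12}$$

**Step 3: the vector $Rw$ cannot be guessed.** Under $P_0^\omega$, condition on $Q$, the $u_i$, all coins, all sampled Gaussian variables, and the answers of the products with $R$ and $R^\top$. This determines $\hat z$, $V$ and $RP_Vw$.

By (F4), $aRP_V^\perp w$ is uniform on a sphere in a space of dimension at least $p/2$. On $\mathcal G\setminus E'$, its radius is at least $1/4$. The points of this sphere in a given ball of radius $4\delta=1/8$ lie within angle $\pi/3$ of each other. By (F1), $E$ then has conditional probability at most $e^{-p/16}$. With (12), we obtain for every $\omega$
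$$\mathbb E\big[\mathbf 1_{\mathcal G}P_0^\omega(E)\big]\le e^{-c_3p},$$
where $c_3$ does not depend on $\nu$, $\rho_0$ or the small constant $c_1$.

**Step 4: the initial state.** As in Borodin & Cook (1982), we sum over the memory contents at the start of the window. By (11) and Jensen's inequality, the tuple is a cheap switch with probability at most
$$\Pr[\mathcal G^c]+\big(2^Se^{\eta p-c_3p}\big)^{1/2}.$$
Recall that $S\le p/\rho_0$. Choose $c_1$, $4\delta^2/\nu^2$ and $1/\rho_0$ each at most $c_3/4$. The bound is then $o(p^{-2})$, and a union bound over tuples finishes the proof. ∎

### A.5 Proofs of Theorems 4.5 and 4.7

*Proof of Theorem 4.7.* **Counting switches.** For the problem (7), let $t_*$ be the first $t$ with $\|\nabla F(x_t)\|\le c_0$. Suppose that the instance is regular, that the events of Lemmas A.5 and A.6 hold, and that $t_*<T$. By Lemmas A.4 and A.5,
$$t_0<t_1<\dots<t_{N-1}<t_*.$$

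Fix $1\le i<N$, and list the hits from the start of step $t_{i-1}$. By Lemma A.5(a) and regularity, the first hitting query hits just one gate $j$. Let $(t',k')$ be the first query in the list that hits a gate $j'\ne j$. It exists with $t'\le t_i$, because gates $i-1$ and $i$ both occur. Let $t$ be the step of the preceding hit, and let $k$ be the first hitting query of that step. By Lemma A.5(a), these data form a switch.

Put $t_{-1}=-1$. If step $t$ is crowded, it alone costs at least 1. Otherwise the window lies in $(t_{i-2},t_i]$. In both cases the steps in $(t_{i-2},t_i]$ cost at least $c_1$. Each step lies in at most two such intervals, so
$$\sum_{l<t_*}\mathrm{cost}_l\ge c_1(N-1)/2.\tag{13}$$

**Bounding the cost.** Step $l$ is active with probability $\theta$, independently of the instance and of $x_0,\dots,x_l$. By (6), it is crowded with probability at most $(b-1)\theta^2\le\theta/\rho^2$, and $N/p\le\theta/\rho^2$. Let $\mathcal E=\sum_{l<\min(t_*,T)}\|\nabla F(x_l)\|^2$. On every regular instance, Lemma A.4 gives
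$$\mathbb E\sum_{l<\min(t_*,T)}\mathrm{cost}_l\le C\,\frac\theta{\rho^2}\,(T+\mathbb E\mathcal E).$$
Combining this with (13), we find that on average over regular instances,
$$T+\mathbb E\mathcal E\ge cT_0\big(\Pr[t_*<T]-\tfrac14\big).\tag{14}$$
This is trivial for $T>T_0$. It is linear in the law of the run, so we may average over the seed and then fix one regular instance on which it holds.

**Rescaling.** Let $p=\lfloor d/4\rfloor$. Let $\rho$ be a small universal constant times the minimum in (4). Set
$$a=\frac{2\epsilon}{c_0},\qquad\sqrt\theta=\frac{C_1a\rho}\sigma,\qquad\ell=\frac{L\rho}\sigma,\qquad N=\Big\lfloor\frac{\Delta\ell}{C_1a}\Big\rfloor.$$
Then $\theta\le1$, $(b-1)\theta\rho^2\le1$ and $S\le p/\rho$. Pad the state to $\lfloor p/\rho\rfloor$ bits. The hypotheses give $\rho\ge\rho_0$, $N\ge2$ and
$$T_0=\frac{N\sigma^2}{(C_1a)^2}=\Theta\Big(\rho\,\frac{\Delta L\sigma}{\epsilon^3}\Big).$$
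By (3), $p\ge(KT_0)^3$ and $3p+Nq\le d$.

Use the sample loss $(a/\ell)f(\ell W;\xi)$, ignoring the unused coordinates. By Lemma A.3, it satisfies Assumptions 4.2–4.4 with the prescribed $L,\sigma,\Delta$. The class of optimizers is invariant under this rescaling. Gradients are multiplied by $a\ge\epsilon$, and the threshold $c_0$ becomes $2\epsilon$. So (14) gives (4).

Finally, an $\epsilon$-stationary optimizer has $\Pr[t_*\ge T]\le1/4$ by Markov's inequality. For it, the left side of (4) is at most $2T$. ∎

*Proof of Theorem 4.5.* Take $b=1$ in Theorem 4.7. ∎

## Appendix B. Proof of the Upper Bound

*Proof of Theorem 4.9.* By Jensen's inequality $F$ is $L$-smooth, so $\|\nabla F(W_0)\|^2\le2L\Delta$. By induction, $\|M_t\|\le2\varrho_t$ and $\|\nabla F(W_t)\|\le\varrho_t$. The projection therefore never increases the estimation error.

Let $E_t=\mathbb E\|M_t-\nabla F(W_t)\|^2$ and $D_t=\mathbb E\|M_t\|^2$. The rounding is unbiased, so $\mathbb E\|X\|^2\le D_{t+1}$. Its squared error is at most $h^2/(32B)\le(\|X\|^2+\epsilon^2)/(8B)$. Splitting (2) into the old error and conditionally centered noise gives
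$$E_{t+1}\le(1-\beta_t)^2E_t+2\beta_t^2\sigma^2+2L^2\eta^2D_t+\frac{D_{t+1}+\epsilon^2}{8B}.$$

The weights $a_t=2/\beta_t\le2B$ satisfy $a_t(1-\beta_t)^2\le a_{t-1}-1$ for $t\ge1$, and $\beta_0=1$. Multiplying by $a_t$ and summing yields
$$\sum_{t=1}^TE_t\le4\sigma^2\Big(1+\log B+\frac TB\Big)+\frac12\sum_{t=0}^TD_t+\frac{T\epsilon^2}4.$$

Since $L\eta\le1/2$, smoothness gives
$$F(W_t-\eta M_t)\le F(W_t)-\frac\eta2\|\nabla F(W_t)\|^2+\frac\eta2\|M_t-\nabla F(W_t)\|^2-\frac\eta4\|M_t\|^2.$$
Sum over $0\le t\le T$ and use $E_0\le2L\Delta$. The terms $D_t$ cancel, leaving
$$\sum_{t=0}^T\mathbb E\|\nabla F(W_t)\|^2\le10L\Delta\sqrt B+4\sigma^2(1+\log B)+T\epsilon^2/2.$$
This is at most $T\epsilon^2$ for a horizon $T$ of the stated order.

It remains to count bits. The scale $h$ takes $O(T)$ values. Given $h$, the matrix $M_{t+1}$ lies in a ball of radius $2h$ on a grid of spacing $h/\sqrt{32Bd}$. By comparing volumes, there are at most $(C\sqrt B)^d$ such points. Hence $S=O(d\log B+\log T)$. ∎
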